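\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\begin{document}

\title{A sharp feature learning transition in the filters\\ of non-linear two-layer Bayesian CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite convolutional neural network (CNN) can store features of its target in its filters, which its Gaussian Process (GP) limit cannot do. Naveh and Ringel argued, for a linear CNN, that this sets in through a phase transition in the spectrum of the filters. Here we prove that the transition exists, locate it, and extend it to non-linear networks. We study the posterior of two-layer CNNs with $C$ channels, $N=O(S)$ non-overlapping Gaussian patches of size $S$, and a Lipschitz activation (odd, or with a free output bias). The target depends on finitely many filters. We take $C\gg S$ polynomial in $S$, and $S\le n=O(NS)$ samples with $n^2\log^3S\ll CNS$. The posterior of the filters is then close in relative entropy to an explicit spiked Gaussian law, which yields a critical number of channels $C_1$. For a target with one uniformly random filter, the best squared overlap with that filter attainable by \textit{any} function of the trained filters is asymptotically $(1-C/C_1)_+$, and the top eigenvector attains it. For $n\ll NS$ the transition occurs while the mean predictor is still asymptotically constant. For the linear CNN we also prove a spiked Marchenko--Pastur law at $C\propto S$, for $S\ll n\ll NS$ and $n^2=O(CNS)$, as long as the spiked covariance stays bounded.
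\end{abstract}

\maketitle

\section{Introduction}

With infinitely many channels, a Bayesian CNN is a Gaussian Process \cite{Neal,Novak}, and its filters retain nothing about the task. The weight matrices of trained finite networks, in contrast, often show eigenvalues outside a random-matrix bulk \cite{Mahoney}. When does a \textit{single} trained network begin to contain a feature that can be read off and reused? Ensemble averages cannot settle this, since a bias that is visible in an average over many networks may be undetectable in any one of them.

Naveh and Ringel \cite{NR} proposed an answer for a two-layer linear CNN. They computed the mean covariance of the filters to first order in the inverse number of channels, with sums over the data replaced by integrals. They then \textit{modeled} the covariance of one network as a spiked Wishart matrix, and obtained a transition of the Baik--Ben Arous--P\'ech\'e type \cite{BBP}. The true posterior, however, is not Gaussian, couples all the channels, and depends on the training set. It was left open whether the model is correct, whether it survives a non-linearity, and whether the spectrum is the right place to look.

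We address these questions for two-layer CNNs with $C$ channels and $N=O(S)$ non-overlapping Gaussian patches of size $S$, trained on $S\le n=O(NS)$ samples. The full assumptions are in \S\ref{sec:prelim}.
\begin{enumerate}
\item For $C\ge S$ and $n^2\log^3S\ll CNS$, we show that the posterior of the filters is close in relative entropy to an explicit spiked Gaussian law (\S\ref{sec:gauss}). The activation is any Lipschitz function, provided that it is odd or that the network has a free output bias. The target is any noisy function of finitely many filters with a bounded fourth moment.

\item In the same regime, with $C\gg S$, we find the critical numbers of channels, the outliers and their eigenvectors (\S\ref{sec:trans}). We show that in the lazy phase no function of the filters recovers any part of a uniformly random feature. For a single feature, the top eigenvector is optimal in the other phase.

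\item We show that an outlier does not imply better predictions. For $n\ll NS$ in this regime, the mean predictor is asymptotically constant on both sides of the transition (\S\ref{sec:pred}).

\item For the linear CNN with $S\ll n\ll NS$, we extend the spectral results to $C\propto S$ and $n^2=O(CNS)$, as long as the spiked covariance stays bounded (\S\ref{sec:lin}). Our results confirm the scaling of the critical point predicted in Ref.~\cite{NR} and correct its value.
\end{enumerate}

\subsection{Additional related work}

Mean hidden-layer kernels of Bayesian networks have been computed perturbatively for a fixed training set \cite{ZV}. Seroussi, Naveh and Ringel \cite{SNR} introduced a variational Gaussian approximation for non-linear CNNs in which training lowers the inverse covariance of the filters along the teacher. Our reference law has that form; our contribution is to prove that it is accurate at the scale which decides the spectrum. Specialization of individual neurons has been analyzed by heuristic methods in Refs.~\cite{RDR,TwoFluid}.

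Rigorous work includes exact formulas for deep linear networks \cite{HZ,BGIPR} and large deviation principles for CNNs with a fixed training set \cite{BDL}. Outliers have been established in other settings, such as the weights after one gradient step \cite{Ba} and the Hessian along gradient descent \cite{MW}. We are not aware of an earlier proof of an outlier transition for the posterior weights of a non-linear network.

Several ingredients come from elsewhere. The effective ridge is familiar from kernel regression \cite{Canatar}, as is the linearization of kernel matrices \cite{ElKaroui}. Convexity has been used to compare a Gibbs law with a product law in mean-field Langevin dynamics \cite{Nitanda}. Our bounds on estimation adapt the second moment method of Ref.~\cite{Banks} and the Gaussian treatment of the spherical model \cite{KTJ}.

\section{Preliminaries}
\label{sec:prelim}

An input $x\in\bbR^{N\times S}$ has independent standard Gaussian entries. Its rows $x_i$ are the patches, and $d=NS$. The student is
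\begin{equation}
f(x)=a_0+\frac1{\sqrt{CN}}\sum_{i=1}^N\sum_{c=1}^C a_{ic}\,\phi\!\left(\frac{w_c\cdot x_i}{\sqrt S}\right),
\end{equation}
with standard Gaussian priors on the $a_{ic}$ and on $W=(w_1,\dots,w_C)\in\bbR^{S\times C}$. The activation $\phi$ is Lipschitz, and we allow two cases:
\begin{itemize}
\item $\phi$ is odd and $a_0=0$. We then set $P=I_n$.
\item $\phi$ is arbitrary (ReLU, for example) and $a_0$ has a flat prior. We then let $P$ be the orthogonal projection of $\bbR^n$ onto vectors with zero sum.
\end{itemize}
The model of Ref.~\cite{NR} is the first case with $\phi(h)=h$.

The label is $y=g(xU,\epsilon_{\rm noise})$, where $U\in\bbR^{S\times r}$ has orthonormal columns and $\epsilon_{\rm noise}$ is independent of $x$. The function $g$ may change with the dimensions, so the teacher can be a CNN of any depth with $r$ first-layer filters. We observe $n$ independent pairs $(x_\mu,y_\mu)$, and also write $y$ for the vector of labels. Throughout, $S\to\infty$ with $\phi$, $r$ and $\sigma>0$ fixed, and
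\begin{equation}
\label{eq:assume}
\E y_\mu^4=O(1),\qquad N=O(S),\qquad S\le n=O(NS),\qquad \log C=O(\log S).
\end{equation}

The posterior is the prior multiplied by $\exp(-\sum_\mu(f(x_\mu)-y_\mu)^2/2\sigma^2)$. It is the equilibrium of Langevin training with weight decay. Let $\Phi(w)=P\,[\phi(w\cdot x_{\mu i}/\sqrt S)]_{\mu,i}\in\bbR^{n\times N}$. Integrating out the readout, the posterior of the filters is $\Pi\propto e^{\ell}\,\Pi_0$, where $\Pi_0$ is their prior and
\begin{equation}
\label{eq:ell}
\ell(W)=-\frac12\log\det(K_W+\sigma^2)-\frac12y^\T P(K_W+\sigma^2)^{-1}Py,\qquad K_W=\frac1{CN}\sum_c\Phi(w_c)\Phi(w_c)^\T .
\end{equation}
We study $\Sigma_W=WW^\T/C$ for one draw $W\sim\Pi$. Limits are in probability over the data and this draw. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

\section{A Gaussian theory for the posterior filters}
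\label{sec:gauss}

For $h\sim\cN(0,1)$ let $\phi_1=\E[h\phi(h)]$ and $v=\Var\,\phi(h)$. Define the effective ridge $\kappa$ as the positive solution of the first equation below, and $\tau$ by the second:
\begin{equation}
\label{eq:kappa}
\kappa=\sigma^2+v-\phi_1^2+\frac{\phi_1^2\kappa}{\kappa+\phi_1^2n/d},\qquad \tau=\frac{n}{\kappa+\phi_1^2n/d}.
\end{equation}
Thus $\tau\asymp n$, and $\kappa\to\sigma^2+v$ when $n\ll d$. The best linear fit to the target is $B=\E[y_\mu x_\mu]\in\bbR^{N\times S}$. It has the form $\beta U^\T$, with singular values $s_1\ge\dots\ge s_r\ge0$ and right singular vectors $u_1,\dots,u_r$. Put
\begin{equation}
\label{eq:Theta}
\boxed{\ \Theta=\frac{\phi_1^2\tau^2}{CNS}\,B^\T B,\qquad C_j=\frac{(\phi_1\tau s_j)^4}{N^2S^3}\ }
\end{equation}
The leading eigenvalues of $\Theta$ are $\theta_j=\sqrt{SC_j}/C$. They are at most of the order of
\begin{equation}
\vartheta=\frac{n^2}{CNS}.
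\end{equation}
Our reference law is $Q=q^{\otimes C}$, under which the filters are independent with law $q=\cN(0,(I-\Theta)^{-1})$.

\begin{theorem}
\label{thm:KL}
Assume (\ref{eq:assume}), $C\ge S$ and $\vartheta\log^3S\to0$. Then
\begin{equation}
\boxed{\ \KL(\Pi\,\|\,Q)=O_P(\vartheta S\log^3S)+o_P(C\|\Theta\|^2)=o_P\big(S\,(1+C_1/C)\big)\ }
\end{equation}
\end{theorem}

The scale $S$ is the relevant one, because creating or moving an outlier costs relative entropy of order $S$. It can be much smaller than the log-likelihood, which is of order $n$.

\paragraph{Decoupling the channels.} The proof, given in Apps.~\ref{app:reduce}--\ref{app:one}, starts from an exact form of the saddle point of Ref.~\cite{NR}. Let $t_W=(K_W+\sigma^2)^{-1}Py$. For any $t\in\bbR^n$, completing the square gives
\begin{equation}
\label{eq:square}
\ell(W)=\frac{\sigma^2}2|t|^2-t\cdot Py-\cD(W)+\sum_c\cU(w_c)-\cR(W),
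\end{equation}
where
\begin{equation}
\cD=\frac12\log\det(K_W+\sigma^2),\qquad \cU(w)=\frac{|\Phi(w)^\T t|^2}{2CN},\qquad \cR=\frac12(t_W-t)^\T(K_W+\sigma^2)(t_W-t).
\end{equation}
We take $\sigma^2t$ to be the training residual of a GP. The determinant fluctuates too little to matter. The interaction $\cR$ is non-negative, so only its mean under $Q$ is needed.

\paragraph{The potential of one channel.} It remains to show that $\cU(w)$ is nearly $\frac12w^\T\Theta w$ plus a constant. The difficulty is that $t$ and $\Phi(w)$ depend on the same data. We use the fact that $t$ is a globally Lipschitz function of the input components that the teacher does not see. Gaussian concentration then applies for each fixed $w$.

\section{The feature learning phase transition}

\subsection{Outliers and the recoverable part of a feature}
\label{sec:trans}

For $C\gg S$ the spectrum of $\Sigma_W$ is narrow, so we consider $M=\sqrt{C/S}\,(\Sigma_W-I)$. Let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues and $\hat u_1,\hat u_2,\dots$ its unit eigenvectors.

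\begin{theorem}
\label{thm:trans}
Under the assumptions of Theorem \ref{thm:KL}, let $C/S\to\infty$ and $\sqrt{C_j/C}\to\lambda_j<\infty$ for $j\le r$. Set $\lambda_j=0$ for $j>r$.
\begin{enumerate}
\item[(a)] The spectral distribution of $M$ tends to the semicircle law on $[-2,2]$, and $\mu_S\to-2$. For fixed $j$, $\mu_j\to\lambda_j+1/\lambda_j$ if $\lambda_j>1$, and $\mu_j\to2$ otherwise.
\item[(b)] If $\lambda_j>1$ differs from the other $\lambda_k$, then $(\hat u_j\cdot u_j)^2\to1-\lambda_j^{-2}$.
\end{enumerate}
Now let $U$ be uniformly random, and let $\hat u(W)$ be any unit vector computed from $W$. It may depend on $g$ and on the model parameters, but not on $U$ or the data.
\begin{enumerate}
\item[(c)] If $\lambda_1\le1$, then $|U^\T\hat u(W)|\to0$.
\item[(d)] If $r=1$ and $\lambda_1>1$, then $(\hat u(W)\cdot u_1)^2\le1-\lambda_1^{-2}+o_P(1)$.
\end{enumerate}
\end{theorem}

For a teacher with one filter, the order parameter of the transition is therefore
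\begin{equation}
\boxed{\ \text{best squared overlap with the feature}=\left(1-\frac{C}{C_1}\right)_++o(1)\ }
\end{equation}
If $\phi_1\neq0$ and $s_1\asymp1$, the transition occurs at
\begin{equation}
\label{eq:ncrit}
n\asymp N^{1/2}S^{3/4}C^{1/4}.
\end{equation}
This scale satisfies our assumptions whenever $S\log^6S\ll C=O(N^2S)$. If $\phi_1=0$ or $B=0$, part (c) applies throughout the range of Theorem \ref{thm:KL}.

\subsection{Feature learning without better predictions}
\label{sec:pred}

\begin{proposition}
\label{prop:pred}
Under the assumptions of Theorem \ref{thm:KL}, the posterior mean predictor satisfies $\Var_x\langle f(x)\rangle=O_P(n/d)$. If moreover $r=1$ and $C_1/C\to\infty$, then $(\hat u_1\cdot u_1)^2\to1$.
\end{proposition}

For example, take $r=1$, $\phi_1\ne0$, $s_1\asymp1$, $N=S$, $C=S^{3/2}$ and $n=S^{1.7}$. The filters of one network then reveal the feature perfectly, while the mean predictor does no better than a constant. The scale (\ref{eq:ncrit}) lies a factor $(C/S)^{1/4}$ below $\sqrt{CNS}$, where Ref.~\cite{NR} predicts good performance.

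\subsection{The linear CNN}
\label{sec:lin}

When $C\propto S$, the transition has $\vartheta\asymp1$ and Theorem \ref{thm:KL} does not apply. For the linear CNN, a coupling of Langevin diffusions covers this case.

\begin{theorem}
\label{thm:lin}
Let $\phi(h)=h$ and $a_0=0$. Assume (\ref{eq:assume}), $S=O(C)$, $S\ll n\ll NS$, $\vartheta=O(1)$ and $\limsup\|\Theta\|<1$. Then $W\sim\Pi$ and $W'\sim Q$ can be coupled so that
\begin{equation}
\|\Sigma_W-\Sigma_{W'}\|=o_P(\vartheta+C^{-1/2}).
\end{equation}
In particular, let $S/C\to\gamma\in(0,\infty)$ and let the $\theta_j$ converge. The spectral distribution of $\Sigma_W$ tends to the Marchenko--Pastur law with ratio $\gamma$. For $j\le r$, its $j$-th eigenvalue tends to
\begin{equation}
\frac1{1-\theta_j}+\frac{\gamma}{\theta_j}\quad\text{if }\ \theta_j>\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad\qquad(1+\sqrt\gamma)^2\quad\text{otherwise}.
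\end{equation}
\end{theorem}

We can now compare with Ref.~\cite{NR}. Take a linear CNN with $N=S$ and $C\gg S$, and a unit-norm teacher with one filter. The critical point and the leading term of the earlier prediction are
\begin{equation}
C_1=\frac{1}{S\,(S^{-1}+\kappa S/n)^4},\qquad C_{\rm crit}^{\rm NR}=\frac{4}{S\,(S^{-1}+\sigma^2S/n)^4}.
\end{equation}
The scaling agrees, but the factor $4$ is absent and the ridge is renormalized. For $n\ll S^2$ the two values differ by the factor $4(1+\sigma^{-2})^4$.

The experiments of Ref.~\cite{NR} locate the point where $u_1^\T\Sigma_Wu_1$ crosses the bulk edge. By Eq.~(\ref{eq:MM}) below, $u_1^\T Mu_1\to\lambda_1$. Asymptotically this crossing is at $C=C_1/4$, inside the feature learning phase.

\section{Discussion}

We have shown that, in the regime studied here, the spectral definition of feature learning proposed in Ref.~\cite{NR} has an operational meaning: the first outlier appears exactly when some part of a feature can be extracted from the filters. The activation enters the critical point through two numbers, and the target enters through its best linear fit. The filters can acquire a feature long before the predictor makes use of it.

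Our results are asymptotic and concern equilibrium; we do not bound the time that training needs to reach it. We do not treat non-linear networks at $\vartheta\asymp1$, where heuristic arguments point to the specialization of individual channels \cite{RDR}. Overlapping patches and deeper students also remain open.

\begin{thebibliography}{99}
\bibitem{Neal} R. M. Neal, \textit{Bayesian Learning for Neural Networks} (Springer, 1996).
\bibitem{Novak} R. Novak \textit{et al.}, Bayesian deep convolutional networks with many channels are Gaussian processes, arXiv:1810.05148.
\bibitem{Mahoney} C. H. Martin and M. W. Mahoney, Implicit self-regularization in deep neural networks, arXiv:1810.01075.
\bibitem{NR} G. Naveh and Z. Ringel, A self consistent theory of Gaussian Processes captures feature learning effects in finite CNNs, arXiv:2106.04110.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, Ann. Probab. \textbf{33}, 1643 (2005).
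\bibitem{ZV} J. Zavatone-Veth, A. Canatar, B. Ruben and C. Pehlevan, Asymptotics of representation learning in finite Bayesian neural networks, NeurIPS (2021).
\bibitem{SNR} I. Seroussi, G. Naveh and Z. Ringel, Nat. Commun. \textbf{14}, 908 (2023).
\bibitem{RDR} N. Rubin, O. Davidovich and Z. Ringel, Mitigating the curse of detail, arXiv:2512.04165.
\bibitem{TwoFluid} Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks, arXiv:2612.35680.
\bibitem{HZ} B. Hanin and A. Zlokapa, Bayesian interpolation with deep linear networks, PNAS \textbf{120} (2023).
\bibitem{BGIPR} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo, Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers, arXiv:2406.03260.
\bibitem{BDL} F. Bassetti, V. De Palma and L. Ladelli, Large deviation principles for convolutional Bayesian neural networks, arXiv:2603.06023.
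\bibitem{Ba} J. Ba \textit{et al.}, High-dimensional asymptotics of feature learning, NeurIPS (2022).
\bibitem{MW} A. Montanari and Z. Wang, Phase transitions for feature learning in neural networks, arXiv:2602.01434.
\bibitem{Canatar} A. Canatar, B. Bordelon and C. Pehlevan, Nat. Commun. \textbf{12}, 2914 (2021).
\bibitem{ElKaroui} N. El Karoui, Ann. Statist. \textbf{38}, 1 (2010).
\bibitem{Nitanda} A. Nitanda, Improved particle approximation error for mean field neural networks, NeurIPS (2024).
\bibitem{Banks} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, IEEE Trans. Inf. Theory \textbf{64}, 4872 (2018).
\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Phys. Rev. Lett. \textbf{36}, 1217 (1976).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \textit{Concentration Inequalities} (Oxford, 2013).
\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability} (Cambridge, 2018).
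\bibitem{Rudelson} M. Rudelson, J. Funct. Anal. \textbf{164}, 60 (1999); R. I. Oliveira, Electron. Commun. Probab. \textbf{15}, 203 (2010).
\bibitem{Talagrand} M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{BaiYin} Z. D. Bai and Y. Q. Yin, Ann. Probab. \textbf{16}, 863 (1988).
\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, Probab. Theory Relat. Fields \textbf{164}, 459 (2016).
\bibitem{BS} J. Baik and J. W. Silverstein, J. Multivariate Anal. \textbf{97}, 1382 (2006).
\end{thebibliography}

\appendix

\section{Notation and review of standard tools}
\label{app:tools}

We write $L=\log S$. Constants in $\lesssim$ depend only on $\phi$, $\sigma$, $r$ and the constants in the assumptions. Split each patch as $x_{\mu i}=Uz_{\mu i}+\xi_{\mu i}$ with $\xi_{\mu i}\perp U$. Collect the $z_{\mu i}$ in $Z\in\bbR^{n\times Nr}$ and the $\xi_{\mu i}$ in a matrix $\Xi$ with $n$ rows. Then $\Xi$ is independent of $(Z,y)$, and $\E_\Xi$ denotes the average over $\Xi$ alone. We identify $\bbR^{Nr}$ with $\bbR^{N\times r}$. Bessel's inequality gives $|\beta|\lesssim1$.

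Let $X_i\in\bbR^{n\times S}$ hold the $i$-th patches. For a large constant $k_0$, the events
\[
\cY=\{|y|^2\le k_0n,\ \|Z\|^2\le k_0n\}\qquad\text{and}\qquad\{\max_i\|X_i\|^2\le k_0n\}
\]
have probability tending to one. We use the following known results.

\textbf{(T1) Concentration} \cite{BLM,Vershynin}. An $a$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $a^2$. An $n\times p$ matrix with independent centered entries of sub-Gaussian norm $a$ has expected norm $\lesssim a(\sqrt n+\sqrt p)$. For a standard Gaussian $n\times p$ matrix $Z$, a fixed matrix $A$ and a fixed symmetric matrix $G$,
\[
\E\|AZ\|^2\lesssim|A|^2+p\|A\|^2,\qquad \E\|Z^\T GZ-(\tr G)I\|^2\lesssim\|G\|^2(np+p^2).
\]

\textbf{(T2) Rudelson's inequality} \cite{Rudelson}. For $n\ge2$ independent random vectors $\psi_\mu$ in a Hilbert space,
\[
\E\Big\|\sum_\mu\psi_\mu\otimes\psi_\mu\Big\|\lesssim\Big\|\sum_\mu\E\,\psi_\mu\otimes\psi_\mu\Big\|+\log n\;\E\max_\mu|\psi_\mu|^2 .
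\]
This form follows by symmetrization, applying Rudelson's lemma in the span of the $\psi_\mu$.

\textbf{(T3) Entropy} \cite{BLM,Talagrand}. For a function $F$ and an event $A$,
\[
\E_\Pi F\le\KL(\Pi\|Q)+\log\E_Qe^F,\qquad \Pi(A)\le\frac{\KL(\Pi\|Q)+\log2}{\log(1/Q(A))}.
\]
If $Q$ is Gaussian with covariance at most $2I$, some coupling satisfies $\E|W-W'|^2\le4\,\KL(\Pi\|Q)$.

\textbf{(T4) Spiked covariances} \cite{BaiYin,BKYY,BS}. Let $W'$ have $C$ independent columns with law $\cN(0,I+\sqrt{S/C}\sum_{j\le r}\lambda_ju_ju_j^\T)$, where the $\lambda_j\ge0$ converge. If $C/S\to\infty$ and $\log C=O(\log S)$, then statements (a) and (b) of Theorem \ref{thm:trans} hold for $W'$. If $S/C\to\gamma\in(0,\infty)$, the spectral distribution of $\Sigma_{W'}$ tends to the Marchenko--Pastur law. Its $j$-th eigenvalue then tends to $1+\gamma+\sqrt\gamma(\lambda_j+1/\lambda_j)$ if $\lambda_j>1$, and to $(1+\sqrt\gamma)^2$ otherwise.

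In every feature matrix below we may subtract the common mean of the entries. Either $P$ annihilates it, or $\phi$ is odd and it vanishes. The norm $\|\Phi(w)\|$ is an $O(|w|/\sqrt S)$-Lipschitz function of the inputs. Hence by (T1), for every $k$ there is a $k'$ such that for each fixed $w$
\begin{equation}
\label{eq:Phi}
\E\|\Phi(w)\|\lesssim|w|\sqrt{n/S},\qquad \Pr\big(\|\Phi(w)\|>k'|w|\sqrt{n/S}\big)\le e^{-kn}.
\end{equation}

\section{Reduction to a single channel}
\label{app:reduce}

In Apps.~\ref{app:reduce}--\ref{app:trans} the assumptions of Theorem \ref{thm:KL} hold, so $\|\Theta\|\to0$. We choose
\[
t=(K_q+\sigma^2)^{-1}Py,\qquad K_q=\E_QK_W .
\]
Then $t=Pt$. On $\cY$ we have $|t|^2\lesssim n$ and $\E_q|\Phi(w)^\T t|^2=N\,t^\T K_qt\lesssim Nn$. For a number $m_0$, which may depend on the data, define
\begin{equation}
\label{eq:V}
V(w)=\min\{\cU(w),k_0n/\sigma^2\}-\frac12w^\T\Theta w-\frac{m_0}{2CN}.
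\end{equation}

\begin{lemma}
\label{lem:reduce}
$\KL(\Pi\|Q)\le\frac C2\,\E_q[e^{4V}-1-4V]+O_P(\vartheta S)$.
\end{lemma}

\begin{proof}
We work on the two events of App.~\ref{app:tools}. By (\ref{eq:square}), $d\Pi/dQ\propto e^F$ with
\[
F=-\cD-\cR+\sum_c\Big(\cU(w_c)-\frac12w_c^\T\Theta w_c-\frac{m_0}{2CN}\Big).
\]
Put $F^+=-\cD+\sum_cV(w_c)$. The quadratic term in (\ref{eq:ell}) is non-positive, so
\[
\sum_c\cU(w_c)-\cR\le t\cdot Py-\sigma^2|t|^2/2\le k_0n/\sigma^2.
\]
Since $\cU,\cR\ge0$, it follows that $F\le F^+\le F+\cR$. The relative entropy is finite because $\ell$ is bounded above. Jensen's inequality and (T3) give
\[
\KL(\Pi\|Q)\le\E_\Pi F^+-\E_QF^++\E_Q\cR\le\tfrac12\KL(\Pi\|Q)+\tfrac12\log\E_Qe^{2(F^+-\E_QF^+)}+\E_Q\cR .
\]
Rearranging and using Cauchy--Schwarz,
\[
\KL(\Pi\|Q)\le\frac C2\log\E_qe^{4(V-\E_qV)}+\frac12\log\E_Qe^{-4(\cD-\E_Q\cD)}+2\,\E_Q\cR .
\]
The first term is bounded as claimed, since $\log x\le x-1$.

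For the second, write $K_W=\mathbf\Phi\mathbf\Phi^\T$ with $\mathbf\Phi=(\Phi(w_1),\dots,\Phi(w_C))/\sqrt{CN}$. The gradient of $\cD$ in $\mathbf\Phi$ is $(K_W+\sigma^2)^{-1}\mathbf\Phi$, whose squared Frobenius norm is at most $n/4\sigma^2$. Also
\[
|\mathbf\Phi(W)-\mathbf\Phi(W')|^2\lesssim\frac{\max_i\|X_i\|^2}{CS}\,|W-W'|^2 .
\]
Thus $\cD$ has squared Lipschitz constant $\lesssim n^2/(CS)=\vartheta N\lesssim\vartheta S$, and (T1) applies.

For the third, note that $(K_W+\sigma^2)(t-t_W)=(K_W-K_q)t$. The right side is an average of $C$ independent centered vectors, so
\begin{equation}
\label{eq:R}
\E_Q\cR\le\frac{\E_Q|(K_W-K_q)t|^2}{2\sigma^2}\le\frac{\E_q\big[\|\Phi(w)\|^2\,|\Phi(w)^\T t|^2\big]}{2\sigma^2CN^2}.
\end{equation}
For a large constant $k$, the region $\|\Phi(w)\|^2\le kn$ contributes $\lesssim n^2/(CN)=\vartheta S$. By (\ref{eq:Phi}) and Cauchy--Schwarz, the rest has expectation $e^{-\Omega(S)}$ on $\cY$.
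\end{proof}

\section{The GP residuals}
\label{app:gp}

\subsection{Splitting the features}

Write $w/\sqrt S=U\rho+R\omega$, with $R\ge0$ and $\omega$ a unit vector orthogonal to $U$. Under $q$ the variables $\rho,R,\omega$ are independent, $\omega$ is uniform, and $\rho\sim\cN(0,\Gamma/S)$ with $\Gamma=(I-U^\T\Theta U)^{-1}=I+o(1)$. Set
\[
\delta=S^{-1/2}+|\rho|+|R-1|,\qquad\chi=S\delta^2\ge1 .
\]
Under $q$, the variable $\chi$ has a bounded exponential moment of some fixed positive order.

Define $e(z,h)=\phi(Rh+\rho\cdot z)-\phi(h)-\phi_1\rho\cdot z$. Then
\begin{equation}
\label{eq:split}
\Phi(w)=\Phi_0+\phi_1P[\rho\cdot z_{\mu i}]+\Phi_e,\qquad\Phi_0=P[\phi(\omega\cdot\xi_{\mu i})],\qquad\Phi_e=P[e(z_{\mu i},\omega\cdot\xi_{\mu i})].
\end{equation}
For a matrix $A$ depending on $\omega$, let $\av A=\|\E_\omega AA^\T\|^{1/2}$. This is a norm, and $\E_\omega|A^\T t|^2\le\av A^2|t|^2$.

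\begin{lemma}
\label{lem:features}
For all $\rho$ and $R$,
\[
\E\av{\Phi_0}^2\lesssim NL^2,\qquad\E\av{\Phi_e}^2\lesssim\delta^2L(N+L)+n\delta^4 .
\]
For fixed $\rho$ and $R$, with probability at least $1-e^{-S}$ over $Z$,
\begin{equation}
\label{eq:goodZ}
\E_\Xi\av{\Phi_e}^2\lesssim\delta^2SL+n\delta^4 .
\end{equation}
\end{lemma}

\begin{proof}
Apply (T2) to $\psi_\mu=(e(z_{\mu i},\omega\cdot\xi_{\mu i})-\E e)_{i\le N}$, viewed as elements of $L^2(\omega;\bbR^N)$. Since $|e(z,h)|\lesssim\delta(|z|+|h|)$, we have $|\psi_\mu|^2\lesssim\delta^2\sum_i(1+|z_{\mu i}|^2+|\xi_{\mu i}|^2/S)$. Hence $\E\max_\mu|\psi_\mu|^2\lesssim\delta^2(N+L)$.

The covariance operator of $\psi_\mu$ is block diagonal in $i$. Expanding in Hermite polynomials of $h$, each block has kernel $\sum_{j\ge0}\alpha_j(\omega\cdot\omega')^j$. Here $\alpha_j\ge0$, $\sum_j\alpha_j\lesssim\delta^2$ and $\alpha_0=\Var_z\E_he(z,h)$. For $j\ge1$ the kernel $(\omega\cdot\omega')^j$ has operator norm at most $1/(S-r)$. Indeed, summing over the coordinates $\omega^I$ of $\omega^{\otimes(j-1)}$,
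\[
\E[F(\omega)F(\omega')(\omega\cdot\omega')^j]=\sum_I\big|\E[F\,\omega^I\omega]\big|^2\le\sum_I\frac{\E(F\omega^I)^2}{S-r}=\frac{\E F^2}{S-r}.
\]
Next, $\phi'$ is bounded, $\phi_1=\E\phi'(h)$, and the total variation distance between $\cN(s,R^2)$ and $\cN(0,1)$ is $\lesssim|s|+|R-1|$. The Gaussian Poincar\'e inequality therefore gives
\[
\alpha_0\le|\rho|^2\,\E_z\big(\E_h\phi'(Rh+\rho\cdot z)-\phi_1\big)^2\lesssim\delta^4 .
\]
So the covariance operator has norm $\lesssim\delta^4+\delta^2/S\lesssim\delta^4$, which proves the bound for $\Phi_e$. For $\Phi_0$ the same argument has $\alpha_0=0$ and gives $n/S+L(N+L)\lesssim NL^2$.

Finally, $\av A^2\le\E_\omega|A|^2$ shows that $\av{\Phi_e}$ is Lipschitz in $Z$ with constant $\lesssim|\rho|\le\delta$. The same is then true of $(\E_\Xi\av{\Phi_e}^2)^{1/2}$, and (T1) gives (\ref{eq:goodZ}).
\end{proof}

\subsection{Overlap of the residuals with the teacher}

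Let $T=Z^\T t\in\bbR^{N\times r}$ and $\bar\Phi_0=\E_\omega\Phi_0$. Define
\[
\Delta^2=\E_\Xi\big[\,|T-\tau\beta|^2+S\,|\bar\Phi_0^\T t|^2\,\big].
\]

\begin{lemma}
\label{lem:t}
On $\cY$, the map $\Xi\mapsto t$ is $O(1)$-Lipschitz. There are a deterministic sequence $\epsilon\to0$ and an event $\cY'\subset\cY$, determined by $(Z,y)$ and of probability tending to one, on which
\[
\Delta^2\le nNL^3+\epsilon^2n^2|\beta|^2 .
\]
\end{lemma}

\begin{proof}
\textit{Lipschitz bound.} For an operator $\Psi$ from $\bbR^n$ to a Hilbert space, put $t(\Psi)=(\Psi^*\Psi+\sigma^2)^{-1}Py$. Differentiating along a segment and using $\|\Psi(\Psi^*\Psi+\sigma^2)^{-1}\|\le1/2\sigma$, we get
\begin{equation}
\label{eq:lip}
|t(\Psi)-t(\Psi')|\le\sigma^{-3}\|\Psi-\Psi'\|\,|y| .
\end{equation}
Our $t$ corresponds to $\Psi s=N^{-1/2}\Phi(\cdot)^\T s\in L^2(q;\bbR^N)$. This $\Psi$ is $O(d^{-1/2})$-Lipschitz in $\Xi$, even in Hilbert--Schmidt norm. The first claim follows from $n\lesssim d$.

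\textit{Removing $\Phi_e$.} Let $\Psi_0$ be obtained by dropping $\Phi_e$ from (\ref{eq:split}), and put $t^0=t(\Psi_0)$ and $T^0=Z^\T t^0$. By Lemma \ref{lem:features},
\[
\E\|\Psi-\Psi_0\|^2\le N^{-1}\E_{\rho,R}\,\E\av{\Phi_e}^2\lesssim L^2/S .
\]
Hence $\E[|t-t^0|^2;\cY]\lesssim NL^2$ by (\ref{eq:lip}). The function $\xi\mapsto\E_\omega\phi(\omega\cdot\xi)$ is $O(S^{-1/2})$-Lipschitz. By (T1), $S\,\E|\bar\Phi_0|^2\lesssim nN$, and $\sqrt S\|\bar\Phi_0\|$ has mean $O(\sqrt n)$ and a Gaussian tail. On $\cY$ we also have $\|Z\|^2,|t|^2,|t^0|^2\lesssim n$. Replacing $t$ by $t^0$ thus changes $T$ and $\sqrt S\bar\Phi_0^\T t$ by $O(nNL^2)$ in mean square on $\cY$.

\textit{Solving for $T^0$.} Let $K^\perp=N^{-1}\E_\omega\Phi_0\Phi_0^\T$ and $G=(K^\perp+\sigma^2)^{-1}P$. These depend only on $\Xi$. As $\rho$ is centered and independent of $\omega$, we have $\Psi_0^*\Psi_0=K^\perp+(\phi_1^2/d)PZ\Gamma Z^\T P$, with $\Gamma$ acting on each patch. Therefore
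\begin{equation}
\label{eq:t0}
t^0=Gy-\frac{\phi_1^2}{d}\,GZ\Gamma T^0,\qquad\text{with }|T^0|\lesssim n\lesssim d\text{ on }\cY .
\end{equation}
If $\phi$ is odd then $\bar\Phi_0=0$. Otherwise $G$ annihilates constants, and we may center the labels. In both cases, independence and (T1) give
\[
S\,\E|\bar\Phi_0^\T Gy|^2+S\,\E\|\bar\Phi_0^\T GZ\|^2\lesssim nN .
\]
By (\ref{eq:t0}), $S\,\E[|\bar\Phi_0^\T t^0|^2;\cY]\lesssim nN$.

Given $G$, the vector $Z^\T Gy$ has mean $(\tr G)\beta$. Each of its $Nr$ coordinates is a bilinear form in independent pairs with bounded fourth moments, and has variance $\lesssim n\|G\|^2\lesssim n$. Multiply (\ref{eq:t0}) by $Z^\T$ and apply (T1) to $Z^\T GZ$. This gives
\begin{equation}
\label{eq:T0}
\Big(I+\frac{\phi_1^2\tr G}{d}\,\Gamma\Big)T^0=(\tr G)\,\beta+\mathrm{err},\qquad\E[|\mathrm{err}|^2;\cY]\lesssim nN .
\end{equation}

\textit{The trace of $G$.} Let $\bar\phi=\phi-\E\phi(h)$ and
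\[
k(\xi,\xi')=\E_\omega\big[\bar\phi(\omega\cdot\xi)\bar\phi(\omega\cdot\xi')\big]-\phi_1^2\frac{\xi\cdot\xi'}{S-r}.
\]
Let $\phi_j$ be the normalized Hermite coefficients of $\phi$. For independent $\xi,\xi'$ we have $\E k=0$ and
\[
\E k^2=\E_{\omega,\omega'}\Big(\sum_{j\ge1}\phi_j^2(\omega\cdot\omega')^j\Big)^2-\frac{\phi_1^4}{S-r}=O(S^{-2}),
\]
because odd powers of $\omega\cdot\omega'$ average to zero. The diagonal value $k(\xi,\xi)$ has mean $v-\phi_1^2$, and variance $O(1/S)$ by the Poincar\'e inequality. Summing over the independent patches,
\[
K^\perp=P\Big(\frac{\phi_1^2\,\Xi\Xi^\T}{N(S-r)}+(v-\phi_1^2)I+A\Big)P,\qquad\frac{\E|A|^2}n\lesssim\frac n{NS^2}+\frac1S\to0 .
\]
Removing $P$ and then $A$ changes $\tr G$ by $O(1+\sqrt n|A|)$. The Marchenko--Pastur equation for the remaining matrix is (\ref{eq:kappa}). Hence $n^{-1}\tr G-1/\kappa\to0$ in probability, and in mean square because it is bounded.

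Inserting this and $\Gamma=I+o(1)$ in (\ref{eq:T0}), and collecting the bounds, we find $\E[\Delta^2;\cY]=O(nNL^2)+o(n^2|\beta|^2)$. Markov's inequality completes the proof.
\end{proof}

\section{The potential of a single channel}
\label{app:one}

Take $m_0=\E_\Xi\E_\omega|\Phi_0^\T t|^2$ in (\ref{eq:V}). By Lemma \ref{lem:features}, $m_0\lesssim nNL^2$ on $\cY$. Define
\[
\Lambda=n\sqrt N L^{3/2}+\epsilon\,|\phi_1|\frac{n^2|\beta|^2}S,\qquad a=\frac\Lambda{CN}.
\]
Then
\begin{equation}
\label{eq:a}
Ca^2\lesssim\vartheta SL^3+\epsilon^2C\|\Theta\|^2,
\end{equation}
and $a\to0$ because $C\ge S$.

\begin{lemma}
\label{lem:one}
$\E\big[\E_q(e^{4V}-1-4V);\,\cY'\big]\lesssim a^2+e^{-\Omega(S)}$.
\end{lemma}

The integrand is non-negative. Theorem \ref{thm:KL} therefore follows from Lemmas \ref{lem:reduce} and \ref{lem:one}, Eq.~(\ref{eq:a}) and Markov's inequality.

\begin{proof}
Draw $w\sim q$ independently of the data. Call $(w,Z)$ \textit{regular} if $\delta\le1$, Eq.~(\ref{eq:goodZ}) holds, and $\E_\Xi\|\Phi(w)\|\le k_1\sqrt n$. For a large constant $k_1$, this fails with probability $e^{-\Omega(S)}$, by Lemma \ref{lem:features}, (\ref{eq:Phi}) and (T1). In the first two steps we fix $(Z,y)\in\cY'$ and a regular pair $(w,Z)$.

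\textit{The mean.} Let $m(w)=\E_\Xi|\Phi(w)^\T t|^2$. The vector $t$ is unchanged by a common rotation of all the $\xi_{\mu i}$. So $m(w)$ does not depend on $\omega$, and we may average over $\omega$ as well. By (\ref{eq:split}),
\[
\Phi(w)^\T t=\Phi_0^\T t+\phi_1T\rho+\Phi_e^\T t .
\]
In $L^2(\Xi,\omega)$ the three terms have norms $\sqrt{m_0}$, $O(n\delta)$ and $\eta$, where $\eta^2\lesssim n\delta^2SL+n^2\delta^4$ by (\ref{eq:goodZ}). Since $S\le n\lesssim S^2$ and $\delta\le1$,
\[
\eta\lesssim\min\{\sqrt{nL}\,\chi,\ n\delta\sqrt L\}.
\]
The inner product of the first two terms is $\phi_1\E_\Xi[(\bar\Phi_0^\T t)\cdot T\rho]$. Expanding the square gives
\[
\big|m(w)-m_0-\phi_1^2\tau^2|\beta\rho|^2\big|\lesssim|\phi_1|\,\delta^2\Delta(\Delta+n|\beta|)+\eta\sqrt{m_0}+\eta(n\delta+\eta).
\]
By Lemma \ref{lem:t} and $n\lesssim NS\lesssim S^2$, the first two terms on the right are $\lesssim\Lambda\chi$. The last is $\lesssim\min\{\Lambda\chi^2,\,n^2L\chi/S\}$. Also $\phi_1^2\tau^2|\beta\rho|^2=CN\,w^\T\Theta w$. Thus
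\begin{equation}
\label{eq:mean}
\Big|\frac{m(w)-m_0}{2CN}-\frac12w^\T\Theta w\Big|\lesssim\min\{a\chi^2,\ (a+\vartheta L)\chi\},\qquad m(w)\lesssim nNL^2\chi .
\end{equation}

\textit{The fluctuations.} Let $A$ be the Frobenius projection of $\Phi(w)$ onto the convex set $\{\|A\|\le k_2\sqrt n\}$, and put $b=|A^\T t|$. Both $\Phi(w)$ and $t$ are $O(1)$-Lipschitz in $\Xi$, and the projection is a contraction. Hence $b$ is $O(\sqrt n)$-Lipschitz in $\Xi$. With $\bar b=(\E_\Xi b^2)^{1/2}$, the variable $\zeta=(b-\bar b)/\sqrt n$ has bounded sub-Gaussian norm.

For large $k_2$, regularity and (T1) show that $A\ne\Phi(w)$ has conditional probability at most $e^{-n}$. Cauchy--Schwarz then gives $|\bar b^2-m(w)|\le1$ for large $S$. By (\ref{eq:mean}),
\[
|b^2-m(w)|\le1+2\bar b\sqrt n\,|\zeta|+n\zeta^2\lesssim\Lambda Y,\qquad Y=\chi+\zeta^2 .
\]
Call the outcome \textit{good} if $(w,Z)$ is regular and $A=\Phi(w)$. In that case $\cU(w)=b^2/2CN\lesssim\vartheta S$, so the truncation in (\ref{eq:V}) is inactive, and
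\[
|V|\lesssim\min\{aY^2,\ (a+\vartheta L)Y\}.
\]
Here $a+\vartheta L\to0$, and $Y$ has a bounded exponential moment of some fixed positive order. Since $e^x-1-x\le x^2e^{|x|}$, good outcomes contribute $O(a^2)$.

\textit{Rare outcomes.} Within $\cY'$, the other outcomes have probability $e^{-\Omega(S)}$. On them we use $e^x-1-x\le e^{|x|}$. On $\cY$ the truncation always gives $|V|\lesssim n+\vartheta|w|^2$. Choosing $k$ large in (\ref{eq:Phi}), the event $\|\Phi(w)\|>k'|w|\sqrt{n/S}$ therefore contributes at most $e^{-n}$. Off this event, $|V|\lesssim\vartheta(|w|^2+SL^2)$. The exponential of any fixed multiple of this bound has mean $e^{o(S)}$, so Cauchy--Schwarz bounds the remaining contribution by $e^{-\Omega(S)}$.
\end{proof}

\section{Derivation of the phase transition}
\label{app:trans}

\subsection{The spectrum and the predictor}

Use the coupling in (T3), and let $M'$ be the analogue of $M$ for $W'\sim Q$. We have $\|W'\|=O_P(\sqrt C)$ and $\|WW^\T-W'W'^\T\|\le|W-W'|\,(2\|W'\|+|W-W'|)$. Theorem \ref{thm:KL} thus gives
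\begin{equation}
\label{eq:MM}
\|M-M'\|=o_P\big(1+\sqrt{C_1/C}\big).
\end{equation}
The spikes of $q$ are $\theta_j/(1-\theta_j)=\sqrt{S/C}\,(\lambda_j+o(1))$. Parts (a) and (b) of Theorem \ref{thm:trans} follow from (T4), Weyl's inequality and the Davis--Kahan theorem.

If $r=1$ and $C_1/C\to\infty$, then $M'=(1+o(1))\sqrt{C_1/C}\,u_1u_1^\T+O_P(1)$ in operator norm. Together with (\ref{eq:MM}), this proves the second claim of Proposition \ref{prop:pred}.

For its first claim, the mean readout given $W$ is $\bar a=\mathbf\Phi^\T t_W$, so $|\bar a|\le|y|/2\sigma$. The gradient in $x_i$ of the corresponding predictor is $(CNS)^{-1/2}\sum_c\bar a_{ic}\,\phi'(w_c\cdot x_i/\sqrt S)\,w_c$. The Poincar\'e inequality and the convexity of the variance give
\[
\Var_x\langle f(x)\rangle\lesssim\frac{|y|^2\,\E_\Pi\|W\|^2}{Cd}.
\]
Finally, $\E_\Pi\|W\|^2\lesssim C+\KL(\Pi\|Q)=O_P(C)$.

\subsection{No estimator succeeds in the lazy phase}

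Write $Q_U$ for $Q$, and $dU$ for the uniform law. The distribution of $\KL(\Pi\|Q_U)$ does not depend on $U$, and here this entropy is $o_P(S)$. By (T3) and Markov's inequality, for any family of events $A_U$,
\begin{equation}
\label{eq:transfer}
\int Q_U(A_U)\,dU\le e^{-\Omega(S)}\quad\Longrightarrow\quad\Pi(A_U)\to0\text{ in probability}.
\end{equation}

Fix $\varepsilon>0$ and take $A_U=\{W:|U^\T\hat u(W)|^2\ge\varepsilon\}$. Let $\mathcal L_U=dQ_U/d\Pi_0$. For each $W$, define the measure $\nu(dU)=\mathcal L_U(W)\mathbf 1_{A_U}(W)\,dU$, with total mass $p(W)$. The integral in (\ref{eq:transfer}) equals $\E_{\Pi_0}p$. With $J=U^\T U'$,
\[
\iint|J|^2\,\nu(dU)\nu(dU')=\Big|\int UU^\T\,\nu(dU)\Big|^2\ge\varepsilon^2p^2 .
\]
Pairs with $|J|^2<\varepsilon^2/2$ contribute at most $\varepsilon^2p^2/2$, and $|J|^2\le r$ always. Therefore
\[
\E_{\Pi_0}p^2\le\frac{2r}{\varepsilon^2}\iint_{|J|^2\ge\varepsilon^2/2}\E_{\Pi_0}[\mathcal L_U\mathcal L_{U'}]\,dU\,dU' .
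\]
Let $\tilde\Theta_U=\Theta_U(I-\Theta_U)^{-1}$. A Gaussian integral gives
\[
\E_{\Pi_0}[\mathcal L_U\mathcal L_{U'}]=\det(I-\tilde\Theta_U\tilde\Theta_{U'})^{-C/2}\le\exp\Big(\frac S2(\lambda_1^2+o(1))|J|^2\Big).
\]
The matrix $J$ is an $r\times r$ corner of a Haar orthogonal matrix. Its density on $\|J\|\le1$ is proportional to $\det(I-J^\T J)^{(S-2r-1)/2}$, with a normalization polynomial in $S$. Moreover $\log\det(I-J^\T J)\le-|J|^2-|J|^4/2r$. For $\lambda_1\le1$, the integrand times this density is at most $\exp(o(S)-S|J|^4/4r)$. Hence $\E_{\Pi_0}p^2\le e^{-\Omega(S)}$, and (\ref{eq:transfer}) proves part (c).

\subsection{Optimality of the top eigenvector}

Let $r=1$ and $\lambda=\sqrt{C_1/C}\to\lambda_1>1$. Call $W$ \textit{typical} if the spectral distribution of $M$ and $\mu_1,\mu_2,\mu_S$ are within a deterministic tolerance of their limits in part (a). If this tolerance tends to zero slowly enough, $W\sim\Pi$ is typical with probability tending to one.

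When $u$ is uniform and $W\sim Q_u$, the conditional law $\pi_W$ of $u$ has density proportional to $\exp(\lambda S\,u^\T Mu/2)$. By (\ref{eq:transfer}), it suffices to prove that for fixed $\varepsilon>0$, uniformly over typical $W$ and unit vectors $\hat u$,
\begin{equation}
\label{eq:cap}
\pi_W\big((u\cdot\hat u)^2>1-\lambda_1^{-2}+\varepsilon\big)\le e^{-\Omega(S)}.
\end{equation}

Let $\mathbf g$ be a centered Gaussian vector with covariance $[\lambda S(\mu_1+S^{-1}-M)]^{-1}$. Its component along $\hat u_1$ has variance $1/\lambda$. Its orthogonal part $\mathbf g'$ has covariance of norm $O(1/S)$. Also $\E|\mathbf g'|^2\to\lambda_1^{-2}$, because the semicircle average of $(\lambda_1+1/\lambda_1-\mu)^{-1}$ is $1/\lambda_1$. Thus, for fixed $\varepsilon'>0$, the inequalities
\[
|\mathbf g'|^2\ge\lambda_1^{-2}-\varepsilon',\qquad|\mathbf g'\cdot\hat u|\le\varepsilon'
\]
fail with probability at most $e^{-kS}$, where $k=k(\varepsilon')>0$.

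For fixed $\varepsilon''>0$, the shell $\big||\mathbf g|-1\big|\le\varepsilon''$ has probability bounded below. Conditionally on this shell, the law of $\mathbf g/|\mathbf g|$ has density $e^{O(\varepsilon''S)}$ relative to $\pi_W$. If $\varepsilon'$ and $\varepsilon''$ are small, the two inequalities above exclude the event in (\ref{eq:cap}) on the shell. Its $\pi_W$-probability is therefore $O(e^{-kS+O(\varepsilon''S)})$. Taking $\varepsilon''$ small compared with $k$ proves (\ref{eq:cap}), and hence part (d).

\section{Langevin coupling for the linear CNN}
\label{app:lin}

Here we prove Theorem \ref{thm:lin}. For $s\in\bbR^n$, put $\cT(s)=\sum_\mu s_\mu x_\mu\in\bbR^{N\times S}$ and $\Theta(s)=\cT(s)^\T\cT(s)/(Cd)$. Differentiating (\ref{eq:ell}) gives
\[
\nabla\ell(W)=H(W)\,W,\qquad H(W)=\Theta(t_W)-\frac1{Cd}\sum_iX_i^\T(K_W+\sigma^2)^{-1}X_i .
\]
The last term has norm $\lesssim n/(CS)=\vartheta N/n=o(\vartheta)$.

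We fix a training set with the following further properties, which hold with probability tending to one.
\begin{itemize}
\item $\|\cT(s)\|\lesssim\sqrt n\,|s|$ for all $s$. This is the usual net bound for a Gaussian $n\times N\times S$ tensor.
\item $\|\cT(y)-nB\|=o(n)$. The part along $U$ has mean squared Frobenius norm $O(nN)$, and the rest is $|y|$ times a standard Gaussian matrix.
\item $\bar K=\E_{\Pi_0}K_W=d^{-1}\sum_iX_iX_i^\T$ satisfies $\|\bar K-I\|\to0$, because $n\ll d$.
\end{itemize}
Now set $t=(\bar K+\sigma^2)^{-1}y$. Since $\tau/n\to1/(1+\sigma^2)$, we have for all $W$
\begin{equation}
\label{eq:H}
\|\Theta(t)-\Theta\|=o(\vartheta),\qquad\|H(W)\|\lesssim\vartheta,\qquad\|H(W)-\Theta\|\lesssim\vartheta\Big(\frac{|t_W-t|}{\sqrt n}+o(1)\Big).
\end{equation}

\textit{The residuals stay close to $t$.} In (\ref{eq:square}) we now have $\cU(w)=\frac12w^\T\Theta(t)w$. Let $F$ be $-\cD+\sum_c\cU(w_c)$, centered under $\Pi_0$. By Jensen's inequality,
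\[
\log\E_\Pi e^{\cR}=\log\E_{\Pi_0}e^F-\log\E_{\Pi_0}e^{F-\cR}\le\log\E_{\Pi_0}e^F+\E_{\Pi_0}\cR .
\]
Eq.~(\ref{eq:R}) holds with $\Pi_0$ in place of $Q$, and $\|\Phi(w)\|\lesssim|w|\sqrt{n/S}$ for all $w$. So $\E_{\Pi_0}\cR\lesssim\vartheta S$.

Choose a constant $p>1$ with $\limsup p\|\Theta(t)\|<1$. H\"older's inequality, a Gaussian integral and the Lipschitz bound on $\cD$ from App.~\ref{app:reduce} give
\[
\log\E_{\Pi_0}e^F\lesssim C|\Theta(t)|^2+\vartheta N .
\]
All but $r$ eigenvalues of $\Theta(t)$ are $o(1)$, and $\tr\Theta(t)=t^\T\bar Kt/C\lesssim n/C$. Hence $C|\Theta(t)|^2\lesssim C\vartheta^2+o(n)$, and $C\vartheta^2=\vartheta n^2/d=o(n)$. Altogether $\log\E_\Pi e^\cR=o(n)$.

As $\cR\ge\sigma^2|t_W-t|^2/2$, it follows that $|t_W-t|=o(\sqrt n)$ outside a set of $\Pi$-probability $e^{-\sqrt n}$. Furthermore, $\ell\le-n\log\sigma$, and $\E_{\Pi_0}\ell\ge-O(n)$ by concavity of $\log\det$. Thus $d\Pi/d\Pi_0\le e^{O(n)}$, which implies $\E_\Pi\|W\|^2\lesssim n+C$. By (\ref{eq:H}),
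\begin{equation}
\label{eq:drift}
\E_\Pi\|(H(W)-\Theta)W\|\le o(\vartheta)\,\E_\Pi\|W\|+o(1).
\end{equation}

\textit{The coupling.} Drive two diffusions with the same Brownian motion $\mathbf B$:
\[
dW_s=-(I-H(W_s))W_s\,ds+\sqrt2\,d\mathbf B_s,\qquad dW'_s=-(I-\Theta)W'_s\,ds+\sqrt2\,d\mathbf B_s .
\]
These are the Langevin diffusions of $\Pi$ and $Q$, and their drifts are smooth with linear growth. Started from $W_0\sim\Pi$ and $W_0'\sim Q$, they keep these laws at all times. Subtracting the equations,
\[
W_s-W'_s=e^{-(I-\Theta)s}(W_0-W'_0)+\int_0^se^{-(I-\Theta)(s-s')}(H(W_{s'})-\Theta)W_{s'}\,ds' .
\]
The eigenvalues of $I-\Theta$ are bounded away from zero. Take $s=n$, and use (\ref{eq:drift}) together with $\E_\Pi\|W\|\le O(\sqrt C)+\E\|W_s-W_s'\|$. We obtain
\[
\E\|W_s-W'_s\|=o(1+\vartheta\sqrt C),
\]
which gives the stated bound on $\|\Sigma_W-\Sigma_{W'}\|$. The remaining claims follow from (T4) with $\sqrt\gamma\,\lambda_j=\theta_j/(1-\theta_j)$. \hfill$\square$

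\end{document}
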